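\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Non-asymptotic approximations of Gaussian neural networks\\ via an induction on three neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a Gaussian neural network (NN) of depth $L$ and large width $n$ is close to a Gaussian vector. For $C^2$ activations of polynomial growth, Bordino, Favaro and Fortini used second-order Poincar\'e inequalities to prove quantitative central limit theorems (QCLTs) with rate $n^{-1/2}$ for $L=1$ and $n^{-1/4}$ for $L=2$. Other works reach the optimal rate $n^{-1}$, relying on separate estimates for high moments of the NN's random covariances. We give a short proof that needs neither tool. It shows that a QCLT for three neurons of one layer implies the same QCLT for three neurons of the next, using only Taylor's formula, Jensen's inequality and exchangeability. This yields the rate $n^{-1}$ in the total variation, Kolmogorov--Smirnov and $1$-Wasserstein distances, with explicit constants, for any depth, any finite set of inputs and any continuous activation of polynomial growth. Two brief complements recover the form of the constants of Bordino, Favaro and Fortini.
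\end{abstract}

\section{Introduction}

Fix integers $d,p,L,n\ge1$, numbers $\sigma_w>0$ and $\sigma_b\ge0$, and an activation $\tau:\R\to\R$, which acts on vectors entry by entry. Let $\mathbf X$ be the $d\times p$ matrix whose columns are the inputs $x_1,\dots,x_p$, and let $\mathbf 1\in\R^p$ be the vector of ones. Given independent weights $w^{(l)}_{i,j}\sim\cN(0,\sigma_w^2)$ and biases $b_i^{(l)}\sim\cN(0,\sigma_b^2)$, the neurons of a Gaussian neural network (NN) are the random vectors in $\R^p$
\begin{equation}\label{eq:nn}
f_i^{(1)}=\sum_{j=1}^d w^{(0)}_{i,j}\mathbf X_{j,\cdot}^T+b_i^{(0)}\mathbf 1,\qquad
f_i^{(l+1)}=\frac1{\sqrt n}\sum_{j=1}^n w_{i,j}^{(l)}\tau(f_j^{(l)})+b_i^{(l)}\mathbf 1,\quad l=1,\dots,L.
\end{equation}
We define them for all $i\ge1$, although only the first $n$ feed the next layer. The output is $F=f_1^{(L+1)}$. As $n\to\infty$, it converges in law to a Gaussian vector $G$ \citep{Neal,Matthews}. A quantitative central limit theorem (QCLT) bounds the distance from $F$ to $G$, or to $N\sim\cN(0,C)$, where $C$ is the covariance matrix of $F$. For $r\in\{0,1,2\}$ and $\alpha,\beta,\gamma\ge0$, we consider the assumption
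\begin{equation}\tag{H$_r$}
\tau\in C^r(\R)\quad\text{and}\quad|\tau^{(j)}(x)|\le\alpha+\beta|x|^\gamma\quad\text{for all }x\in\R,\ 0\le j\le r.
\end{equation}
Under (H$_2$), the main result of \citet{BFF}, henceforth BFF, is that
\begin{equation}\label{eq:bff}
d_{W_1}(F,N)\lesssim n^{-1/2}\quad\text{if }L=1,\qquad\qquad d_{W_1}(F,N)\lesssim n^{-1/4}\quad\text{if }L=2,\ \sigma_b=0,
\end{equation}
in the $1$-Wasserstein distance, with computable constants. For $p=1$ they also treat the total variation and Kolmogorov--Smirnov distances, and they conjecture the rate $n^{-1/4}$ for all $L\geq2$. Their proof inserts the gradient and the Hessian of $F$ into the second-order Poincar\'e inequality of \citet{Vidotto}.

Several other routes to QCLTs are known. For Lipschitz $\tau$, \citet{BT} obtained the rate $n^{-1/2}$ in the $2$-Wasserstein distance by a short coupling argument, which covers neither the growth allowed by (H$_2$) nor total variation. \citet{Apollonio} obtained the same rate for one input by Stein's method. \citet{FHMNP} proved the rate $n^{-1}$ for $p=1$, together with its optimality, and \citet{Trevisan} reached it for $p\ge1$ in Wasserstein distances, for Lipschitz $\tau$ and non-degenerate limiting covariances. In total variation, and again under non-degeneracy, the rate $n^{-1}$ for $p\ge1$ is due to \citet{CP}, by entropic inequalities, and it also follows from the Taylor expansions of \citet{Celli} and \citet{NO}. These three works allow polynomial growth, as does \citet{FHMNP}. All four take their control of the hidden layers from the moment and cumulant estimates of \citet{Hanin24}.

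\subsection{Our contributions}

We give an elementary and self-contained proof that, under (H$_0$) alone and for all $L$ and $p$,
\begin{equation}\label{eq:main}
d_M(F,G)+d_M(F,N)\lesssim n^{-1},\qquad M\in\{TV,KS,W_1\},
\end{equation}
with an explicit constant independent of $n$ and $d$. This contains \eqref{eq:bff} and the conjectured rate in $n$. The rate $n^{-1}$ is not new; our contribution is the proof.

Given the previous layers, the neurons of a layer are i.i.d.\ Gaussian. Their covariance differs from its limit by an average $D=n^{-1}\sum_j\xi_j$, where $\xi_j$ is a function of the $j$-th neuron of the previous layer. By Taylor's formula, the error on a test function of polynomial growth is controlled by $|\E D|$ and $\E[|D|^2(1+|D|)^k]$. Splitting the latter by the Cauchy--Schwarz inequality would call for $\E|D|^4\lesssim n^{-2}$, which needs an argument of its own. We use instead
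\begin{equation}\label{eq:key}
|D|^2(1+|D|)^k\le\frac1{n^3}\sum_{i,j,m=1}^n\langle\xi_i,\xi_j\rangle(1+|\xi_m|)^k .
\end{equation}
Apart from a fraction $3/n$ of the terms, each summand is a test function of three distinct neurons, and it has mean zero in the Gaussian limit. Hence a QCLT for three neurons supplies exactly what is needed to prove the same QCLT one layer later. One step handles the hidden layers, the output and the three distances. It involves no derivative of $\tau$, Stein equation, coupling, entropy, cumulant or moment inequality for independent sums.

Conditional Gaussianity and induction over layers are common to most of the works above. The expansion along a segment of covariances (Lemma~\ref{lem:taylor}) is also a known idea: see \citet{Trevisan}, \citet{CP}, \citet{Celli} and, closest to our version, \citet{NO}. Polynomially bounded observables are expanded in \citet{Hanin24}. For $k=0$, \eqref{eq:key} is the usual expansion of the second moment of an exchangeable average, used for NNs by \citet{Hanin23} and \citet{NO}. What we have not found elsewhere is the use of a third neuron to close the induction.

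BFF also specify the form of their constants. To recover this information we add two short complements, Theorems~\ref{thm:shallow} and~\ref{thm:uniform}, which are not used in the proof of \eqref{eq:main}. Two of BFF's shallow bounds need a correction of scale, which we explain in Section~\ref{sec:shallow}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and states three lemmas. Shallow NNs are treated in Section~\ref{sec:shallow}, and NNs of any depth in Section~\ref{sec:deep}, where Theorem~\ref{thm:main} is the main result. Section~\ref{sec:disc} comments on the scope of the method. All proofs are in the appendix; the whole proof of \eqref{eq:main} consists of Appendices~\ref{app:lemmas} and~\ref{app:main}.

\section{Preliminaries on conditionally Gaussian neurons}\label{sec:prelim}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product of vectors and of matrices, $\ran$ for the range, and $\lambda_1(C)\ge\dots\ge\lambda_p(C)$ for the eigenvalues of $C$. The distances $d_{TV}$, $d_{KS}$ and $d_{W_1}$ between $X$ and $Y$ are the suprema of $|\E h(X)-\E h(Y)|$ over indicators of Borel sets, indicators of lower orthants and $1$-Lipschitz functions, respectively. In particular $d_{KS}\le d_{TV}$. Assumption (H$_0$) is in force throughout, so the neurons have finite moments of all orders.

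For $y\in\R^p$ let $\psi(y)=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2\tau(y)\tau(y)^T$, and define
\[
A_1=\Sigma_1=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2\mathbf X^T\mathbf X,\qquad
A_{l+1}=\frac1n\sum_{j=1}^n\psi(f_j^{(l)}),\qquad
\Sigma_{l+1}=\E_{Y\sim\cN(0,\Sigma_l)}\psi(Y).
\]
By \eqref{eq:nn}, given the previous layers, the neurons of layer $l$ are i.i.d.\ $\cN(0,A_l)$. Hence they are exchangeable, and $C=\E A_{L+1}$. The limit of $F$ is $G\sim\cN(0,\Sigma_{L+1})$. We shall compare the triple $\ff^{(l)}=(f_1^{(l)},f_2^{(l)},f_3^{(l)})$ with a triple $\bg^{(l)}$ of independent $\cN(0,\Sigma_l)$ vectors.

For a vector $y$, matrices $D$ and $\Sigma$, and $Z\sim\cN(0,I_{3p})$, put
\[
\omega(y)=1+|y|^2,\qquad\varphi_k(D)=|D|^2(1+|D|)^k,\qquad m_k(\Sigma)=(1+|\Sigma|)^k\,\E(3p+|Z|^2)^k .
\]
We need two immediate growth bounds. First, if $\Sigma$ and $\Sigma+D$ are covariance matrices, $t\in[0,1]$ and $y_j=(\Sigma+tD)^{1/2}z_j$ for $j=1,2,3$, then
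\begin{equation}\label{eq:growth}
\omega(y)\le(1+|D|)(1+|\Sigma|)(3p+|z|^2).
\end{equation}
Second, let $s=\max\{1,\gamma\}$, $\theta_0=p\sigma_b^2+p\sigma_w^2(\alpha+\beta)^2$ and $\theta_l=1+|\Sigma_{l+1}|+\theta_0$ for $l\geq1$. By (H$_0$),
\begin{equation}\label{eq:psi}
|\psi|\le\theta_0\,\omega^s,\qquad 1+|\psi-\Sigma_{l+1}|\le\theta_l\,\omega^s .
\end{equation}
From now on $k\ge1$ is a real number and $k'=s(k+2)$.

\begin{lemma}[Three neurons]\label{lem:three}
Fix $1\le l\le L$. Let $\xi=\psi-\Sigma_{l+1}$ and
$H(y_1,y_2,y_3)=\langle\xi(y_1),\xi(y_2)\rangle(1+|\xi(y_3)|)^k$.
Then $|H|\le\theta_l^{k+2}\omega^{k'}$, $\E H(\bg^{(l)})=0$, and
\[
\E\varphi_k(A_{l+1}-\Sigma_{l+1})\le|\E H(\ff^{(l)})|+\frac3n\,\theta_l^{k+2}\,\E\,\omega(\ff^{(l)})^{k'}.
\]
\end{lemma}

\begin{lemma}[Taylor's formula]\label{lem:taylor}
Let $\Sigma$ be a $p\times p$ covariance matrix, and let $A$ be a random one, with finite moments and $\ran A\subseteq\ran\Sigma$ almost surely. Let $\ff$ be a triple of vectors that are i.i.d.\ $\cN(0,A)$ given $A$, and let $\bg$ be a triple of independent $\cN(0,\Sigma)$ vectors. Then, for every Borel function $h$ with $|h|\le\omega^k$,
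\[
|\E h(\ff)-\E h(\bg)|\le a_k(\Sigma)\big\{|\E A-\Sigma|+\E\varphi_k(A-\Sigma)\big\}.
\]
Here $a_k(\Sigma)=10\lambda^{-2}m_{k+2}(\Sigma)$, and $\lambda$ is the minimum of $1$ and the positive eigenvalues of $\Sigma$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. The next one serves only to match the constants of BFF. It is standard: see \citet{Apollonio} and \citet{BT} for bounds of these two types. When $p=1$ we write $C=\sigma^2$ and, like BFF, we assume $\sigma>0$ and set $c_{TV}=4/\sigma^2$, $c_{KS}=2/\sigma^2$ and $c_{W_1}=\sqrt{8/(\pi\sigma^2)}$.

\begin{lemma}\label{lem:first}
Let $v^2=\E|A_{L+1}-C|^2$. If $p=1$, then $d_M(F,N)\le c_Mv/2$ for $M\in\{TV,KS,W_1\}$. For every $p$,
\[
d_{W_1}(F,N)\le\min\big\{v/\sqrt{\lambda_p(C)},\ p^{1/4}\sqrt v\big\},
\]
where the first term is omitted if $C$ is singular.
\end{lemma}

\section{QCLTs for shallow NNs}\label{sec:shallow}

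For $L=1$ the matrix $A_2$ is an average of i.i.d.\ terms, so $v$ can be bounded directly. With $Z\sim\cN(0,1)$, let
\[
\Gamma_i^2=\sigma_w^2|x_i|^2+\sigma_b^2,\qquad\mu_i=\big\|\alpha+\beta|\Gamma_iZ|^\gamma\big\|_{L^4},\qquad K_0^2=\sum_{i,j=1}^p\Gamma_i^2\mu_i^2\mu_j^2 .
\]

\begin{theorem}\label{thm:shallow}
Let $L=1$ and $n\geq 1$, and assume {\rm(H$_1$)}. If $p=1$ and $M\in\{TV,KS,W_1\}$, then
\begin{equation}\label{eq:sh1}
d_M(F,N)\le c_M\,\sigma_w^2\,\Gamma_1\,\mu_1^2\,n^{-1/2}.
\end{equation}
For every $p$, if $C$ is invertible, then
\begin{equation}\label{eq:shp}
d_{W_1}(F,N)\le2\sigma_w^2K_0\,\lambda_p(C)^{-1/2}\,n^{-1/2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:shallow} contains the proofs of Lemma~\ref{lem:first} and Theorem~\ref{thm:shallow}. For $p=1$ the reduction to $v$ is that of \citet[Theorem 4.1]{Apollonio}, without the Stein equation. We now compare with the three shallow bounds of BFF.

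Their Theorem 4 is the case $\sigma_w=\Gamma_1=1$, $\sigma_b=0$ of \eqref{eq:sh1}, with an extra factor $\{3(1+\sqrt2)\}^{1/2}$.

Their Theorem 5 has the larger quantity $\{\Gamma_1^2+\Gamma_1^4(2+\sqrt{3(1+2\Gamma_1^2+3\Gamma_1^4)})\}^{1/2}$ in place of $\Gamma_1$. The factor $\sigma_w^2$ appears in their proof but not in their statement, and it is necessary. Indeed, take $\tau(x)=x$, $n=1$, $\sigma_b=0$ and $|x_1|=1/\sigma_w$. As $\sigma_w\to\infty$, the distance $d_{TV}(F,N)>0$ stays fixed, while $c_{TV}\to0$.

Their Theorem 6 states the bound $2\sigma_w^2\tilde K\{\lambda_1(C)/\lambda_p(C)\}\sqrt{p/n}$, where $\tilde K^2$ is $K_0^2$ plus nonnegative terms. This follows from \eqref{eq:shp} whenever $\lambda_1(C)\ge1/p$. It cannot hold in all cases: if $\sigma_b=0$ and $\tau,\alpha,\beta$ are multiplied by $\varepsilon\to0$, the distance scales as $\varepsilon$ and the bound as $\varepsilon^2$. The correctly scaled bound has $\sqrt{\lambda_1(C)}$ in place of $\lambda_1(C)$, and it always follows from \eqref{eq:shp}.

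\section{QCLTs for deep NNs}\label{sec:deep}

The quantity that we carry through the layers is the weighted total variation distance
\[
\Delta_l(k)=\sup\big\{|\E h(\ff^{(l)})-\E h(\bg^{(l)})|:\ h:\R^{3p}\to\R\text{ Borel},\ |h|\le\omega^k\big\}.
\]

\begin{theorem}\label{thm:main}
Assume {\rm(H$_0$)}, and let $L,p\ge1$. Define $c_1(k)=0$ and
\[
c_{l+1}(k)=a_k(\Sigma_{l+1})\,\theta_l^{k+2}\big\{5c_l(k')+3m_{k'}(\Sigma_l)\big\}.
\]
Then $\Delta_l(k)\le c_l(k)/n$ for all $n,k\ge1$ and $1\le l\le L+1$. Moreover, for $M\in\{TV,KS,W_1\}$,
\[
d_M(F,G)\le\frac{c_{L+1}(1)}n,\qquad d_M(F,N)\le\frac{2c_{L+1}(1)}n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The constant is built from Gaussian expectations, and it depends on the inputs only through the $p\times p$ matrix $\Sigma_1$. It is therefore independent of $n$ and $d$, as required in Theorems 8 and 9 of BFF, and the cases $L=1,2$ give \eqref{eq:bff}.

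The constant does involve the smallest positive eigenvalues of the $\Sigma_l$. Under (H$_2$), the term $\E H(\ff^{(l)})$ in Lemma~\ref{lem:three} can be bounded without them.

\begin{theorem}\label{thm:uniform}
Assume {\rm(H$_2$)}, and let $L,n\ge1$. There is an explicit constant $\kappa$, depending only on $L,\alpha,\beta,\gamma,\sigma_w,\sigma_b$ and $\max_i\Gamma_i$, such that $v\le p\kappa/\sqrt n$. Consequently $d_M(F,N)\le c_M\kappa/(2\sqrt n)$ if $p=1$ and $M\in\{TV,KS,W_1\}$, and for every $p$
\[
d_{W_1}(F,N)\le\min\left\{\frac{p\kappa}{\sqrt{n\lambda_p(C)}},\ \frac{p^{3/4}\sqrt\kappa}{n^{1/4}}\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. For $L=2$, the bounds in Theorems 8 and 9 of BFF are $c_MK_1n^{-1/4}$ and $2K_p\{\lambda_1(C)/\lambda_p(C)\}\sqrt p\,n^{-1/4}$. They follow with $K_1=\kappa/2$ and $K_p=p^{1/4}\sqrt\kappa/2$, and the ratio of eigenvalues can be dropped. Their Theorem 7 is an intermediate step, namely Vidotto's inequality written out for the NN with the expectations left unevaluated; we neither use nor reprove it.

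\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} is short because its induction hypothesis is stronger than \eqref{eq:bff} in three useful ways. It concerns three neurons, so it controls the right-hand side of \eqref{eq:key}. It admits all Borel test functions of polynomial growth, a class that is stable under composition with $\tau$. Finally, it has the rate $n^{-1}$, which is the true order of $\E|D|^2$, so no power of $n$ is lost between layers. The ReLU, which BFF had to exclude, is covered. Continuity of $\tau$ is used only to handle singular covariances: if $\Sigma_2,\dots,\Sigma_{L+1}$ are invertible, the same proof applies to any Borel activation of polynomial growth.

The method has limits. Its constants grow quickly with $L$, so it does not address the linear dependence on the depth that BFF also conjecture. It treats finitely many inputs. Unlike second-order Poincar\'e inequalities, it also relies on the neurons of each layer being conditionally i.i.d.\ and Gaussian.

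\appendix

\section{Proof of Lemmas \ref{lem:three} and \ref{lem:taylor}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
By \eqref{eq:psi},
\begin{equation}\label{eq:H}
|H(y)|\le\theta_l^{k+2}\max_{j\le3}\omega(y_j)^{k'}\le\theta_l^{k+2}\omega(y)^{k'}.
\end{equation}
Since $\xi$ has mean zero under $\cN(0,\Sigma_l)$, independence gives $\E H(\bg^{(l)})=0$.

Put $\xi_j=\xi(f_j^{(l)})$, so that $D=A_{l+1}-\Sigma_{l+1}=n^{-1}\sum_{j\le n}\xi_j$. We have $|D|^2=n^{-2}\sum_{i,j}\langle\xi_i,\xi_j\rangle$, and $(1+|D|)^k\le n^{-1}\sum_m(1+|\xi_m|)^k$ by Jensen's inequality. Multiplying gives \eqref{eq:key}, whose summands are $H(f_i^{(l)},f_j^{(l)},f_m^{(l)})$. By exchangeability, those with distinct indices have mean $\E H(\ff^{(l)})$. There are at most $3n^2$ others. By exchangeability and the first inequality in \eqref{eq:H}, each of these has mean at most $\theta_l^{k+2}\E\,\omega(\ff^{(l)})^{k'}$.
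\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
If $\Sigma=0$ there is nothing to prove. Otherwise we work in $V=\ran\Sigma$, on which $\Sigma\succeq\lambda I$. Fix a value of $A$, and put
\[
D=A-\Sigma,\qquad S_t=\Sigma+tD,\qquad\delta=|D|/\lambda,\qquad J=(1+|D|)^km_{k+2}(\Sigma).
\]
For $t\in[0,1]$, let $u(t)$ be the mean of $h$ at three independent $\cN(0,S_t)$ vectors. By \eqref{eq:growth}, $|u(t)|\le J$.

When $S_t$ is invertible on $V$, this triple has a density $\phi_t(y)$ on $V^3$. With $B=S_t^{-1/2}DS_t^{-1/2}$ and $z_j=S_t^{-1/2}y_j$,
\[
\partial_t\log\phi_t=\frac12\sum_{j=1}^3\big(\langle z_j,Bz_j\rangle-\tr B\big),\qquad
\partial_t^2\log\phi_t=\sum_{j=1}^3\Big(\frac12|B|^2-|Bz_j|^2\Big).
\]
Writing $R=3p+|z|^2\ge3$, we obtain
\[
|\partial_t\phi_t|\le\tfrac12|B|R\,\phi_t,\qquad|\partial_t^2\phi_t|\le|B|^2\big(\tfrac14R^2+R\big)\phi_t\le|B|^2R^2\phi_t .
\]
Under $\phi_t$, the vector $z$ is standard Gaussian in dimension at most $3p$. Since $h$ grows polynomially, we may differentiate under the integral, and \eqref{eq:growth} gives $|u''(t)|\le|B|^2J$. Likewise $u'(0)=T(D)$, where $T$ is a linear functional that does not depend on $A$ and has norm at most $m_{k+2}(\Sigma)/\lambda\le a_k(\Sigma)$.

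We claim that
\begin{equation}\label{eq:rem}
|u(1)-u(0)-T(D)|\le10\,\delta^2J=a_k(\Sigma)\varphi_k(D).
\end{equation}
If $\delta\le1/2$, then $S_t\succeq(\lambda/2)I$ and $|B|\le2\delta$ for all $t\in[0,1]$, so Taylor's formula bounds the left-hand side by $2\delta^2J$. If $\delta>1/2$, the triangle inequality bounds it by $(2+\delta)J\le10\delta^2J$. To conclude, average \eqref{eq:rem} over $A$ and use $\E\,T(D)=T(\E A-\Sigma)$.
\end{proof}

\section{Proof of Lemma \ref{lem:first} and Theorem \ref{thm:shallow}}\label{app:shallow}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Write $A=A_{L+1}$. We may take $F=A^{1/2}Z$ and $N=C^{1/2}Z$, with $Z\sim\cN(0,I_p)$ independent of $A$.

Let $p=1$. Then $d_{W_1}(F,N)\le\E|Z|\,\E|\sqrt A-\sigma|\le\sqrt{2/\pi}\,v/\sigma$. For $0<a\le c$, the density of $\cN(0,c)$ is at least $\sqrt{a/c}$ times that of $\cN(0,a)$. Their total variation distance is therefore at most $1-\sqrt{a/c}\le(c-a)/c$, and this bound also holds for $a=0$. Conditioning on $A$ gives $d_{KS}(F,N)\le d_{TV}(F,N)\le v/\sigma^2$.

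For any $p$ we have $d_{W_1}(F,N)^2\le\E|A^{1/2}-C^{1/2}|^2$, so it suffices to show that
\[
|A^{1/2}-C^{1/2}|^2\le\min\big\{|A-C|^2/\lambda_p(C),\ \sqrt p\,|A-C|\big\}.
\]
These bounds go back to \citet{vHA} and \citet{PS}. To check them, let $(a_i,u_i)$ and $(\lambda_j,e_j)$ be orthonormal eigenpairs of $A$ and $C$, and let $\pi_{ij}=\langle u_i,e_j\rangle^2$. Then $\sum_{i,j}\pi_{ij}=p$, and $|A^r-C^r|^2=\sum_{i,j}\pi_{ij}(a_i^r-\lambda_j^r)^2$ for $r\in\{1/2,1\}$. The first bound follows from $(\sqrt a-\sqrt c)^2\le(a-c)^2/c$. The second follows from $(\sqrt a-\sqrt c)^2\le|a-c|$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
The coordinates of a first-layer neuron can be written as $Y_i=\langle\tilde x_i,Z\rangle$, where $Z\sim\cN(0,I_{d+1})$ and $\tilde x_i=(\sigma_wx_i,\sigma_b)$ has norm $\Gamma_i$. The gradient of $\tau(Y_i)\tau(Y_j)$ with respect to $Z$ has norm at most $(\Gamma_i+\Gamma_j)(\alpha+\beta|Y_i|^\gamma)(\alpha+\beta|Y_j|^\gamma)$. We use the ordinary Gaussian Poincar\'e inequality $\Var h(Z)\le\E|\nabla h(Z)|^2$, valid for $h\in C^1$ with $\E h(Z)^2<\infty$ \citep{Chen}. Together with the Cauchy--Schwarz inequality, it gives
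\[
v^2=\frac{\sigma_w^4}n\sum_{i,j=1}^p\Var[\tau(Y_i)\tau(Y_j)]\le\frac{\sigma_w^4}n\sum_{i,j=1}^p(\Gamma_i+\Gamma_j)^2\mu_i^2\mu_j^2\le\frac{4\sigma_w^4K_0^2}n .
\]
Now apply Lemma~\ref{lem:first}, noting that $K_0=\Gamma_1\mu_1^2$ when $p=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Ranges.} We first check that $\ran A_l\subseteq\ran\Sigma_l$ almost surely, so that Lemma~\ref{lem:taylor} applies. This is clear for $l=1$. If it holds for $l$, then every $f_j^{(l)}$ lies in $\ran\Sigma_l$, which is the support of $\cN(0,\Sigma_l)$. For $e\in\ker\Sigma_{l+1}$, the continuous function $e^T\psi(\cdot)e\ge0$ has mean zero under this law, so it vanishes on $\ran\Sigma_l$. Hence $e^TA_{l+1}e=0$, which shows that $\ker\Sigma_{l+1}\subseteq\ker A_{l+1}$.

\medskip\noindent
\emph{Induction.} The first layer is exactly Gaussian, so $\Delta_1(k)=0$. Suppose that $\Delta_l(k)\le c_l(k)/n$ for every $k\geq1$, and let $\xi$ and $H$ be as in Lemma~\ref{lem:three}. For a matrix $U$ with $|U|=1$, the test function $\langle U,\xi(y_1)\rangle$ is bounded in absolute value by $\theta_l^{k+2}\omega^{k'}$ and has mean zero at $\bg^{(l)}$. The same is true of $H$. Also $\E\,\omega(\bg^{(l)})^{k'}\le m_{k'}(\Sigma_l)$ by \eqref{eq:growth}. The definition of $\Delta_l(k')$ therefore gives
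\begin{align*}
|\E A_{l+1}-\Sigma_{l+1}|=|\E\,\xi(f_1^{(l)})|&\le\theta_l^{k+2}\Delta_l(k'),\\
|\E H(\ff^{(l)})|&\le\theta_l^{k+2}\Delta_l(k'),\\
\E\,\omega(\ff^{(l)})^{k'}&\le m_{k'}(\Sigma_l)+\Delta_l(k').
\end{align*}
By Lemma~\ref{lem:taylor} and then Lemma~\ref{lem:three},
\begin{align}
\Delta_{l+1}(k)&\le a_k(\Sigma_{l+1})\big\{|\E A_{l+1}-\Sigma_{l+1}|+\E\varphi_k(A_{l+1}-\Sigma_{l+1})\big\}\label{eq:step}\\
&\le a_k(\Sigma_{l+1})\,\theta_l^{k+2}\Big\{5\Delta_l(k')+\frac3n\,m_{k'}(\Sigma_l)\Big\}\le\frac{c_{l+1}(k)}n .\notag
\end{align}

\medskip\noindent
\emph{Distances.} Indicators, and $1$-Lipschitz functions vanishing at $0$, are bounded in absolute value by $\omega$. Hence $d_M(F,G)\le\Delta_{L+1}(1)\le c_{L+1}(1)/n$. Finally, apply Lemma~\ref{lem:taylor} with $\Sigma=\Sigma_{L+1}$ and the constant matrix $C=\E A_{L+1}$ in place of $A$. Since $\varphi_1$ is convex, the resulting bound is at most the right-hand side of \eqref{eq:step} for $l=L$ and $k=1$. Thus $d_M(N,G)\le c_{L+1}(1)/n$, and the triangle inequality completes the proof.\qed

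\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

We use the Gaussian interpolation formula \citep[Section 1.3]{Talagrand}. Let $\Sigma$ and $\Sigma+D$ be covariance matrices, possibly singular, and let $Y_t\sim\cN(0,\Sigma+tD)$. If $h\in C^2(\R^p)$ and its derivatives up to order two grow at most polynomially, then
\[
\E h(Y_1)-\E h(Y_0)=\frac12\int_0^1\E\langle D,\nabla^2h(Y_t)\rangle\,dt .
\]

Condition on $A_l$, and take $\Sigma=\Sigma_l$, $D=A_l-\Sigma_l$ and $\rho=(1+|D|)\,m_{k'}(\Sigma_l)^{1/k'}$. By \eqref{eq:growth} and Jensen's inequality, $\E\,\omega(Y_t)^q\le\rho^q$ for $0\le q\le k'$. If $h$ is an entry of $\psi$, then (H$_2$) gives $|\langle D,\nabla^2h\rangle|\le4\sigma_w^2(\alpha+\beta)^2|D|\,\omega^s$. As there are $p^2$ entries,
\[
|\E\,\xi(Y_1)|=|\E\psi(Y_1)-\E\psi(Y_0)|\le2\theta_l|D|\rho^s .
\]
The three neurons are independent given $A_l$, so \eqref{eq:psi} and \eqref{eq:growth} yield
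\begin{align*}
0\le\E[H(\ff^{(l)})\mid A_l]&=|\E\,\xi(Y_1)|^2\,\E(1+|\xi(Y_1)|)^k\le4\theta_l^{k+2}m_{k'}(\Sigma_l)\,\varphi_{k'}(D),\\
\E[\omega(\ff^{(l)})^{k'}\mid A_l]&\le\rho^{k'}\le m_{k'}(\Sigma_l)\big\{2^{k'}+\varphi_{k'}(D)\big\}.
\end{align*}
By Lemma~\ref{lem:three}, the numbers $Q_l(k)=n\,\E\varphi_k(A_l-\Sigma_l)$ therefore satisfy
\[
Q_1(k)=0,\qquad Q_{l+1}(k)\le\theta_l^{k+2}m_{k'}(\Sigma_l)\big\{7Q_l(k')+3\cdot2^{k'}\big\}.
\]
Moreover $|\Sigma_1|\le\sum_i\Gamma_i^2$ and $|\Sigma_{l+1}|\le\theta_0m_s(\Sigma_l)$. These recursions bound $Q_{L+1}(1)$ explicitly in terms of $p$ and the parameters listed in the theorem. Let $\kappa^2$ be the bound for $p=2$.

The $(i,j)$ entry of $A_{L+1}$ involves only the two inputs $x_i$ and $x_j$, so its variance is at most $\kappa^2/n$. Summing over $i$ and $j$ gives $v^2\le p^2\kappa^2/n$, and Lemma~\ref{lem:first} gives the bounds on the distances.\qed

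\end{document}
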